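# The computational cost of leverage: hardness of bias reduction in regression with normal errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with standard normal errors, a fraction $\varepsilon$ of outliers, and random carriers whose projections have uniformly bounded densities after division by their median absolute values. Without limits on computation, the bias can be made $O(\varepsilon)$ on all such designs.

Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\varepsilon>0$ and $0<B<b$. We prove that no polynomial-time procedure turns every initial value with error at most $b$ into an estimate with error at most $B$. This holds even if the standardized projections have second moments bounded by a dimension-free constant, polynomial in $(2+b)/\varepsilon$. Under the randomized exponential time hypothesis, it holds with dimension-free bounds on all moments. Under that hypothesis, when only responses are contaminated, a class with a nondecreasing bound $K_p$ on a moment of order $q>1$ has a positive polynomial-time breakdown point if and only if $K_p$ is bounded. In these statements the density bound is a sufficiently large absolute constant.

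*Keywords:* Breakdown point; Computational complexity; Leverage; Maximum bias; One-step estimator

## 1. Introduction

Let $y_i=x_i^T\beta+e_i$, $i=1,\dots,n$, where the carriers $x_i\in\mathbb R^p$ are drawn from a distribution $G$ and the errors $e_i$ are independent standard normal variables. A fraction $\varepsilon$ of the observations may fail to follow this model. The goal is to estimate $\beta$ without a parametric model for $G$.

A leverage point that follows the model is informative, while one that does not can determine the fit. Krasker and Welsch (1982) argued that an efficient method must use the responses to tell the two apart. Agostinelli and Markatou (1998) do this with one reweighting step, which compares the residuals of a high breakdown initial fit with the error model. Related constructions are due to Simpson et al. (1992), Coakley and Hettmansperger (1993) and Gervini and Yohai (2002).

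This work leaves two questions. Can an inexpensive step reduce the bias of its initial value, on any design where a reduction is statistically possible? And can the expensive initial estimator be replaced by an inexpensive one?

In this article we answer both questions in the negative, under standard complexity hypotheses. We measure an error $v$ by the median $s(v)$ of $|x^Tv|$. We require every standardized projection $x^Tv/s(v)$ to have density at most $D$, a large enough constant, and $L_q$ norm at most $K$. Thus $K$ measures the leverage in the design. Statistically $K$ is irrelevant, since an estimator based on regression depth has bias $O(\varepsilon)$ whatever its value. Computationally, we prove the following.

1. Let $q=2$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Once $K$ exceeds a fixed power of $(2+b)/\varepsilon$, no polynomial-time procedure improves an error bound $b$ to any smaller constant. This is so even if only responses are contaminated.
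2. Under the randomized exponential time hypothesis, the same is true with dimension-free bounds on all moments at once.
3. For $q<1$, the conclusion in 1 holds for all $\varepsilon$ and $b$, with $D$ and $K$ depending only on $q$.
4. For $q>1$ and contaminated responses, least absolute deviations gives a converse. Under the same hypotheses, the largest contamination at which error 1 is attainable in polynomial time is $K^{-\Theta(1)}$.

Bernholt (2006) showed that particular estimators, such as least median of squares and least trimmed squares, are NP-hard to compute. This does not exclude other estimators with the same statistical properties. The closest earlier results are the NP-hardness of nearly satisfiable real linear systems (Guruswami and Raghavendra, 2009) and the hardness of subspace recovery under the small-set expansion hypothesis (Hardt and Moitra, 2013). Their instances are sparse point sets, which are highly degenerate as designs.

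Hopkins and Li (2019) obtained worst-case barriers to certain approaches to robust mean estimation. Diakonikolas et al. (2019) gave a lower bound for regression in the statistical query model; see Adil et al. (2026) and Diakonikolas et al. (2026) for recent work with normal carriers. Our bounds apply to all polynomial-time algorithms and all polynomial sample sizes. In resting on a worst-case hypothesis, they resemble the bound of Zhang et al. (2014) for sparse regression.

The known polynomial-time estimators (Klivans et al., 2018; Bakshi and Prasad, 2021; Pensia et al., 2020) require $\varepsilon$ to be small in relation to a moment constant of the design. Our results show that a requirement of this kind is necessary, even where it has no statistical cause.

The proof combines several known devices:

- a concave penalty that forces variables to be binary (Ge et al., 2011);
- the link between product states and norms of linear maps (Barak et al., 2012);
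- amplification by products (Arora et al., 1997; Bhaskara and Vijayaraghavan, 2011);
- random combinations with stable coefficients (Indyk, 2006).

We use the last device to turn a hard optimization problem into a nondegenerate statistical model that can be sampled without knowing its parameter.

Section 2 gives the definitions and the two complexity results that we need. Section 3 constructs the designs, and Section 4 states and proves the theorems. Section 5 discusses examples, and Section 6 concludes.

## 2. Background

Write $|\cdot|$ for the Euclidean norm and $\|\xi\|_q=(E|\xi|^q)^{1/q}$, $q>0$. The symbol $\zeta$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$.

For $x\sim G$, let $s(v)$ be the smallest median of $|x^Tv|$. The error of an estimate is $s(\hat\beta-\beta)$. This quantity is affine invariant; robust scales of projections were used in regression by Maronna and Yohai (1993). The class $\mathcal G_p(D,q,K)$ consists of the designs on $\mathbb R^p$ that satisfy the following conditions for every $v\ne0$.

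A1. The variable $x^Tv/s(v)$ has a density bounded by $D$.

A2. $\|x^Tv\|_q\le K s(v)$.

A3. $2^{-p}|v|\le s(v)\le2^p|v|$.

Condition A3 serves only to make finite precision meaningful.

Let $P_{G,\beta}$ be the law of a clean observation. We consider two forms of contamination.

- In the *gross-error model*, $F=(1-\varepsilon)P_{G,\beta}+\varepsilon Q$, with $Q$ arbitrary.
- In the *response model*, $x\sim G$, and the law of $y$ given $x$ is
$$a(x)N(x^T\beta,1)+(1-a(x))Q_x,\qquad 0\le a\le1,\quad Ea(x)\ge1-\varepsilon, \tag{1}$$
with $Q_x$ arbitrary. All carriers are then genuine, but the outlying responses may occur at the leverage points.

Replacing responses by residuals, we may assume that the initial value is $0$. A *$(b,B)$-procedure* for a sequence of classes $\mathcal G_p$ is a randomized algorithm with the following property. For all large $p$, all $G\in\mathcal G_p$, all $\beta$ with $s(\beta)\le b$ and all $\varepsilon$-contaminated $F$, it takes $n$ independent observations from $F$ and returns $\hat\beta$ such that
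$$P\{s(\hat\beta-\beta)\le B\}\ge1/2 .$$
The choice $b=2^p$ represents estimation without an initial value.

The procedure runs in *polynomial time* if the sample size and the number of binary places kept in the data are polynomial in $p$, and its running time is polynomial in the length of its input.

We use two hypotheses, of which the second implies the first.

H1. $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

H2. No bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$. This is the randomized exponential time hypothesis (Impagliazzo et al., 2001).

We also need two published results.

**Fact 1** (Feige, 1998). *There is a $\delta>0$ for which the following is NP-hard. Given a formula with three distinct variables in each clause and each variable in exactly five clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least a fraction $\delta$ of the clauses.*

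**Fact 2** (Harrow and Montanaro, 2013; see also Barak et al., 2012). *To a 3-CNF formula with $m$ clauses one can associate a Hermitian matrix $0\preceq\Pi\preceq I$ on $\mathbb C^r\otimes\mathbb C^r$, where $m\le r\le\exp\{\sqrt m(\log m)^{O(1)}\}$. It is computable in time polynomial in $r$ and the number of digits required. The maximum of $\langle\psi,\Pi\psi\rangle$ over unit product vectors $\psi$ is $1$ if the formula is satisfiable, and at most $1/2$ otherwise.*

## 3. The designs

Fix a rational $\alpha\in(0,1)$. In this section and in the proof of Theorem 4.1, $c$ and $C$ are positive constants that depend only on $\alpha$. Put $\mu=E|\zeta|^\alpha\le1$.

For a random vector $z=(z_0,\dots,z_d)$ define
$$\operatorname{val}(z)=\inf\{E|z^Tw|^\alpha:\ w_0=1\}.$$
We attach to a formula a random vector $z$, called its *seed*. The following properties refer to constants $\gamma>1$ and $L\ge2$ that depend only on $\alpha$.

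S1. $\operatorname{val}(z)\le1$ if the formula is satisfiable, and $\operatorname{val}(z)\ge\gamma$ otherwise.

S2. For all $w$, we have $\|z^Tw\|_2\le L\|z^Tw\|_\alpha$ and $|w|/(L\sqrt d)\le\|z^Tw\|_2\le L|w|$.

S3. For all $w$ and all $q\ge2$, we have $\|z^Tw\|_q\le Lq\|z^Tw\|_\alpha$.

Under S2 the infimum is attained. For both seeds below, sampling $z$ and computing $Ezz^T$ take time polynomial in $d$.

**Lemma 1.** *The formulas in the two cases of Fact 1 have seeds that satisfy* S1 *and* S2, *with $m\le d\le2m$, where $m$ is the number of clauses.*

**Proof.** Let $w$ consist of $w_0$, a coordinate $t_i$ for each of the $3m/5$ variables, and a coordinate $u_j$ for each clause. Represent a literal by $t_i$ or by $w_0-t_i$. If clause $j$ has literals $l_1,l_2,l_3$, define a linear form $u_j'$ by
$$l_1+l_2+l_3=w_0+u_j+u_j'. \tag{2}$$
There are $\nu\le3m$ forms $t_i,u_j,u_j'$. Let $A$ be the matrix with $2\nu$ rows such that $Aw$ lists $h$ and $w_0-h$ for each such form $h$.

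Take $w_0=1$. We have $|h|^\alpha+|1-h|^\alpha\ge1$, with equality at $0$ and $1$. The left side is at least $1+c$ if $h$ is at distance at least $1/6$ from $\{0,1\}$.

A satisfying assignment extends to a $w$ for which all the forms are binary. Then half the entries of $Aw$ are $1$ and the others are $0$.

Suppose the formula is unsatisfiable, and round each form to a nearest point of $\{0,1\}$. If each of the five forms of a clause moves by less than $1/6$, the two sides of (2) become integers that differ by less than one. They are therefore equal, and the clause is satisfied. Each form belongs to at most five clauses, so at least $\delta m/5$ forms move by $1/6$ or more. Hence
$$\sum_i|(Aw)_i|^\alpha\ge(1+c')\nu$$
for a constant $c'>0$.

With probability $1-\pi$, let $z$ be a uniformly chosen row of $A$. With probability $\pi$, draw it from $N(0,A^TA/(2\nu))$. In the satisfiable case $\operatorname{val}(z)\le(1-\pi)/2+\pi$. In the other case $\operatorname{val}(z)\ge(1-\pi)(1+c')/2$. For a small constant $\pi$ these bounds are separated, and multiplying $z$ by a constant gives S1.

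Before this rescaling, $\|z^Tw\|_2^2=|Aw|^2/(2\nu)$, and the normal component gives $E|z^Tw|^\alpha\ge\pi\mu\|z^Tw\|_2^\alpha$. The rows of $A$ have bounded length, and $|Aw|\ge c|w|$. This proves S2. ∎

**Lemma 2.** *Every 3-CNF formula has a seed that satisfies* S1, S2 *and* S3, *with $d=2r^2$ and $r$ as in Fact 2.*

**Proof.** Write $w=(w_0,U)$, where $U$ is a complex $r\times r$ matrix. We also regard $U$ as a vector in $\mathbb C^r\otimes\mathbb C^r$ or in $\mathbb R^d$. Product vectors correspond to matrices of rank one.

Let $g_0$ be standard normal in $\mathbb R^d$, and let $g,g'$ be independent standard complex normal vectors in $\mathbb C^r$. Define $z$ by letting the linear form $z^Tw$ equal
$$w_0+g_0^TU,\qquad \sqrt2\,\operatorname{Re}(g^TUg'),\qquad g_0^T(I-\Pi)U,$$
with probabilities $1-2\pi$, $\pi$ and $\pi$, respectively.

Given $g$, the second form is normal with variance $|U^Tg|^2$. This variance is distributed as $|U|^2\sum_i\kappa_iE_i$. Here the $E_i$ are independent standard exponential variables, and $\kappa_1\ge\kappa_2\ge\cdots$ are the squared singular values of $U/|U|$. Consequently $\|z^Tw\|_q\le Cq|w|$ for $q\ge2$. The first form gives $\|z^Tw\|_\alpha\ge c|w|$. Thus S2 and S3 hold.

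For $w=(1,\rho V)$ with $\rho\ge0$ and $|V|=1$,
$$E|z^Tw|^\alpha=(1-2\pi)h(\rho)+\pi\mu\rho^\alpha f(V),$$
where
$$h(\rho)=E|1+\rho\zeta|^\alpha,\qquad f(V)=E\Big(\sum_i\kappa_iE_i\Big)^{\alpha/2}+|(I-\Pi)V|^\alpha .$$
Let $\chi(t)=E\{tE_1+(1-t)E_2\}^{\alpha/2}$. This function is strictly concave on $[0,1]$ and symmetric about $1/2$. Put $f_1=\chi(0)$. The first term of $f$ is concave in $(\kappa_i)$, so it is at least $f_1$. If the formula is satisfiable, some product vector has $\Pi V=V$, and then $f(V)=f_1$.

Suppose the formula is unsatisfiable. There are two cases.

If $\kappa_1>31/32$, there is a unit product vector $\psi$ with $|V-\psi|^2=2-2\sqrt{\kappa_1}<1/16$. Since $|(I-\Pi)\psi|\ge1/2$, we get $f(V)\ge f_1+4^{-\alpha}$.

If $\kappa_1\le31/32$, split the indices into two groups whose total weights $t$ and $1-t$ lie in $[1/32,31/32]$. The vector $(\kappa_i)$ is an average of vectors that put mass $t$ on one index of the first group and mass $1-t$ on one index of the second. Concavity gives $f(V)\ge\chi(t)\ge\chi(1/32)$.

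In both cases $f(V)\ge f_2$, for a constant $f_2>f_1$. Now define
$$\Psi(f)=\min_{\rho\ge0}\{(1-2\pi)h(\rho)+\pi\mu f\rho^\alpha\}>0 .$$
Since $h(\rho)=1-\alpha(1-\alpha)\rho^2/2+o(\rho^2)$, we can fix $\pi$ so small that $\Psi(f_1)<1-2\pi$. If the minimum for $f_2$ is attained at $0$, then $\Psi(f_2)=1-2\pi>\Psi(f_1)$. If it is attained at some $\rho>0$, evaluation at the same $\rho$ again gives $\Psi(f_2)>\Psi(f_1)$. Multiplying $z$ by a constant gives S1. ∎

We next enlarge the gap. Let $Z$ be the tensor product of $k$ independent copies of $z$. It has $p+1=(d+1)^k$ coordinates, and we give the index $0$ to the coordinate $(0,\dots,0)$. Put $\Lambda=L^k$.

**Lemma 3.** *We have $\operatorname{val}(Z)=\operatorname{val}(z)^k$ and $\|Z^Tw\|_2\le\Lambda\|Z^Tw\|_\alpha$. Under* S3, *also $\|Z^Tw\|_q\le(Lq)^k\|Z^Tw\|_\alpha$ for all $q\ge2$.*

**Proof.** We use induction on $k$. Write $Z=z\otimes Z'$ and regard $w$ as a matrix $W$, so that $\xi=Z^Tw=z^TWZ'$.

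By homogeneity, $E|z^Tu|^\alpha\ge\operatorname{val}(z)|u_0|^\alpha$ for all $u$. Conditioning on $Z'$ gives
$$E|\xi|^\alpha\ge\operatorname{val}(z)\,E|(WZ')_0|^\alpha\ge\operatorname{val}(z)\operatorname{val}(Z')\,|W_{00}|^\alpha .$$
The tensor product of two minimizers gives equality.

For the second assertion, apply S2, then Minkowski's integral inequality, then the induction hypothesis:
$$\|\xi\|_2\le L\,\big\|\,\|\xi\|_{L_\alpha(z)}\big\|_{L_2(Z')}\le L\,\big\|\,\|\xi\|_{L_2(Z')}\big\|_{L_\alpha(z)}\le L^k\|\xi\|_\alpha .$$
The same argument applies to the $L_q$ norm under S3. ∎

The projections of $Z$ become more degenerate as $k$ grows. The last step of the construction removes this defect.

Let $S$ have characteristic function $\exp(-|t|^\alpha)$. It has a bounded density, and $P(|S|>t)\le C_0t^{-\alpha}$ for a constant $C_0$. Put $M=\lceil\Lambda^3\rceil$ and $T=(2C_0M)^{1/\alpha}$, and define
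$$X=M^{-1/\alpha}\sum_{j=1}^M S_jZ^{(j)}+\Lambda^{-1}\Gamma . \tag{3}$$
Here the $Z^{(j)}$ are copies of $Z$, the $S_j$ are copies of $S$ conditioned on $|S|\le T$, and $\Gamma\sim N(0,EZZ^T)$. All these variables are independent.

**Lemma 4.** *For $w\ne0$, let $\xi=X^Tw/\|Z^Tw\|_\alpha$. Then:*

(i) *$\xi$ has a density bounded by $C$;*

(ii) *$P(|\xi|>t)\le Ct^{-\alpha}$ for all $t>0$;*

(iii) *$c\le\operatorname{med}|\xi|\le C$;*

(iv) *$\|\xi\|_2\le2^{Ck}$, and under* S3, *$\|\xi\|_q\le q^{Ck}$ for all $q\ge2$.*

*These bounds remain true after conditioning on any event of probability at least $1/2$. The constants do not depend on $k$, $d$ or $w$.*

**Proof.** First omit the truncation of the $S_j$. By stability, $\xi$ is then distributed as $R^{1/\alpha}S+\rho\zeta$, with $R$, $S$ and $\zeta$ independent, where
$$R=\frac1M\sum_{j=1}^M\frac{|w^TZ^{(j)}|^\alpha}{E|w^TZ|^\alpha},\qquad \rho=\frac{\|Z^Tw\|_2}{\Lambda\|Z^Tw\|_\alpha}\in[\Lambda^{-1},1].$$
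By Lemma 3, $ER=1$ and $\operatorname{Var}R\le\Lambda^2/M\le1/\Lambda$. Hence $P(R<1/2)\le4/\Lambda$.

Given $R$, the density of $\xi$ is at most $C$ if $R\ge1/2$, and it is always at most $\Lambda$. Averaging gives (i). Also $P(R^{1/\alpha}|S|>t)\le C_0t^{-\alpha}ER$, which gives (ii).

Truncation amounts to conditioning on $\max_j|S_j|\le T$, an event of probability at least $1/2$. Conditioning on such an event at most doubles densities, probabilities and absolute moments. So (i) and (ii) hold for (3), and also after a second conditioning of this kind. Together they imply (iii).

Finally, for $q\ge2$ the triangle inequality gives
$$\|\xi\|_q\le M^{1-1/\alpha}T\,\frac{\|Z^Tw\|_q}{\|Z^Tw\|_\alpha}+\|\zeta\|_q .$$
Since $M^{1-1/\alpha}T\le CL^{3k}$, part (iv) follows from Lemma 3. ∎

Our designs are the laws of multiples of $X'=(X_1,\dots,X_p)$. The remaining coordinate $X_0$ is used to generate the responses.

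## 4. Robustness and complexity properties

**Theorem 4.1.** *There are absolute constants $D_*$ and $C_*$ with the following property. Let $0<\varepsilon<1/2$ and $0<B<b$ be constants, and put $\ell=C_*\log\{(2+b)/\varepsilon\}$. In both the response model and the gross-error model, there is no polynomial-time $(b,B)$-procedure for any of the following classes.*

(a) *Under* H1, *the class $\mathcal G_p(D_*,2,2^\ell)$.*

(b) *Under* H2, *the class $\bigcap_{q\ge2}\mathcal G_p(D_*,q,q^\ell)$.*

(c) *Under* H1, *the class $\mathcal G_p(D_q,q,K_q)$, where $0<q<1$ and $D_q,K_q$ are constants that depend only on $q$.*

*Under* H2, *part* (c) *remains true with $\varepsilon=\exp\{-(\log p)^{1-\omega}\}$, for any fixed $\omega\in(0,1)$.*

**Proof.** We use a supposed procedure to decide satisfiability. For (a) and (b), take $\alpha=1/2$ and the seed of Lemma 1 or Lemma 2, respectively. For (c), take $\alpha\in(q,1)$ and the seed of Lemma 1. The integer $k$ is chosen in Step 4. Formulas of bounded size are decided directly, so we may assume that $p$ is large.

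*Step 1: generating the data.* Put $\eta=\varepsilon/2$. For $t\in\mathbb R^p$ and $\lambda>0$, let $F_{t,\lambda}$ be the law of
$$x=\lambda X',\qquad y=\lambda(X_0+t^TX')+\sqrt{1+\eta}\,\zeta, \tag{4}$$
with $\zeta$ independent of $X$. This law can be sampled from the formula alone.

In Steps 1–3, suppose that the formula is satisfiable. By Lemma 3 there is a $w^*=(1,t^*)$ with $\|Z^Tw^*\|_\alpha\le1$. By Lemma 4(ii), the event
$$\mathcal E=\{|X^Tw^*|\le\tau\},\qquad\tau=C\varepsilon^{-1/\alpha},$$
has probability at least $1-\eta$. Put $\lambda_*=\eta/\tau=c\varepsilon^{1+1/\alpha}$.

We claim that for $\lambda\le\lambda_*$, the law $F_{t,\lambda}$ is an $\varepsilon$-contamination of a regression with parameter $\beta=t-t^*$. Indeed,
$$y-x^T\beta=u+\sqrt{1+\eta}\,\zeta,\qquad u=\lambda X^Tw^*,$$
and $|u|\le\eta$ on $\mathcal E$. Completing the square gives, for $|u|\le\eta$,
$$\inf_{v\in\mathbb R}\frac{(1+\eta)^{-1/2}\phi\{(v-u)/\sqrt{1+\eta}\}}{\phi(v)}=(1+\eta)^{-1/2}e^{-u^2/(2\eta)}\ge1-\eta .$$
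Thus (1) holds with $G$ the law of $\lambda X'$ and $a(x)=(1-\eta)P(\mathcal E\mid x)$, since $Ea\ge(1-\eta)^2\ge1-\varepsilon$.

The same inequality shows that $F_{t,\lambda}\ge(1-\varepsilon)P_{G',\beta}$, where $G'$ is the law of $\lambda X'$ given $\mathcal E$. This proves the claim in the gross-error model, with design $G'$.

*Step 2: the design belongs to the class.* Let $s_0$ be the median scale function of $X'$ in the response model, and of $X'$ given $\mathcal E$ in the gross-error model. In either case $s_0$ does not depend on $t$ or $\lambda$, and the design has scale function $\lambda s_0$. Lemma 4(iii) gives
$$c\,\|Z^T(0,v)\|_\alpha\le s_0(v)\le C\,\|Z^T(0,v)\|_\alpha . \tag{5}$$

Parts (i) and (iii) of Lemma 4 give A1 with $D=C$. Parts (iii) and (iv) give A2, with $K=2^{Ck}$ in case (a) and $K=q^{Ck}$ in case (b). In case (c), integrating the tail bound (ii) gives A2 with a constant that depends only on $q$.

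The matrix $EZZ^T$ is the $k$th Kronecker power of $Ezz^T$. By S2, Lemma 3 and (5), the ratio $s_0(v)/|v|$ therefore lies between $p^{-O(1)}$ and $p^{O(1)}$. The values of $\lambda$ used below lie in such a range too. Hence A3 holds for large $p$.

*Step 3: iteration.* Since $|\cdot|^\alpha$ is subadditive,
$$E|Z^T(0,t^*)|^\alpha\le1+E|Z_0|^\alpha\le1+\Lambda^\alpha .$$
So $s_0(t^*)\le R_0$, where $R_0=C\Lambda$ is known.

Put $\theta=B/b<1$, $t_0=0$ and $\lambda_j=b/(R_0\theta^j)$. Let $J$ be the first $j\ge0$ with $\lambda_j>\lambda_*$. Then $J=O(k)$, with a constant that depends on $\alpha$, $b$ and $B$. For $j<J$, apply the procedure to a fresh sample from $F_{t_j,\lambda_j}$, call its output $\hat\beta_j$, and set
$$t_{j+1}=t_j-\hat\beta_j .$$

Suppose that $s_0(t_j-t^*)\le R_0\theta^j$. The parameter $\beta=t_j-t^*$ then satisfies $\lambda_js_0(\beta)\le b$, so the guarantee of the procedure applies. With probability at least $1/2$,
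$$s_0(t_{j+1}-t^*)=s_0(\beta-\hat\beta_j)\le B/\lambda_j=R_0\theta^{j+1}.$$

We must allow for finite precision. The variables in (4) are generated from uniform variables by elementary functions (Chambers et al., 1976), rejection, and square roots of explicit covariance matrices. Each coordinate has a density bounded by $p^{O(1)}$. Working with polynomially many extra digits therefore gives the correctly rounded sample, of polynomial length, except with probability $1/4$. We stop the procedure if it exceeds its time bound for that length. Each $t_j$ is a sum of $j$ outputs, so it also has polynomial length.

It follows that all $J$ steps succeed with probability at least $4^{-J}$. In that event $s_0(t_J-t^*)\le R_0\theta^J<b/\lambda_*$. By (5) and subadditivity,
$$E|Z^T(1,t_J)|^\alpha\le H,\qquad H=1+(Cb/\lambda_*)^\alpha . \tag{6}$$
Note that $H$ does not depend on $k$.

*Step 4: the decision.* Let $k$ be the least integer with $\gamma^k\ge4H$. Then $k\le C\log\{(2+b)/\varepsilon\}$, so the designs of Step 2 lie in the stated classes when $C_*$ is large enough. If the formula is unsatisfiable, Lemma 3 gives
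$$E|Z^T(1,t)|^\alpha\ge4H\qquad\text{for every }t. \tag{7}$$

Run Step 3 independently $3\cdot4^J$ times. In the satisfiable case, some output satisfies (6) with probability at least $1-e^{-3}$.

For each output $t$, estimate $E|Z^T(1,t)|^\alpha$ by a sample mean. By Lemma 3, the variance of one term is at most $\Lambda^2$ times its squared mean. By Chebyshev's inequality, $O(4^J\Lambda^2)$ draws make all these estimates correct to relative error $1/2$, with probability at least $0.9$. Accept if some estimate is below $7H/4$. By (6) and (7), the answer is correct with probability greater than $2/3$.

The total time is polynomial in $p=(d+1)^k-1$. Since $k$ is constant, this is polynomial in $m$ in cases (a) and (c), which contradicts H1. In case (b) it is $\exp\{\sqrt m(\log m)^{O(1)}\}$, which contradicts H2.

For the last assertion take $k=\lceil(\log(d+1))^{1/\omega}\rceil$. Then $\log H=O(\{k\log(d+1)\}^{1-\omega})=o(k)$, so $\gamma^k\ge4H$ for large $d$. The class in (c) does not depend on $k$, and $M$ and $4^J$ are still polynomial in $p$. The running time is $\exp\{(\log m)^{O(1)}\}$, which contradicts H2. ∎

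The next theorem shows that the obstruction is not statistical. It is a version of known results on regression depth (Rousseeuw and Hubert, 1999; Gao, 2020), and we prove it in our notation for completeness.

**Theorem 4.2.** *Let $\hat\beta$ minimize*
$$\Delta_n(t)=\sup_v\Big|\frac1n\sum_{i=1}^n\operatorname{sign}(y_i-x_i^Tt)\operatorname{sign}(x_i^Tv)\Big|,$$
*and put $\varepsilon'=3\varepsilon+C\sqrt{p/n}$, with $C$ an absolute constant. Assume* A1, *in either contamination model. With probability at least $0.9$,*
$$s(\hat\beta-\beta)\le\Phi^{-1}(1/2+\varepsilon')\quad\text{if }\varepsilon'<1/2,\qquad s(\hat\beta-\beta)\le\frac{2D}{1-\varepsilon'}\quad\text{if }\varepsilon'<1 .$$

**Proof.** Let $\Delta$ be the population version of $\Delta_n$. The level sets of the functions being averaged form a class of Vapnik–Chervonenkis dimension $O(p)$. Hence $\sup_t|\Delta_n(t)-\Delta(t)|\le(C/2)\sqrt{p/n}$ with probability at least $0.9$.

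Symmetry of the errors gives $\Delta(\beta)\le\varepsilon$. Taking $v=\beta-t$ gives $\Delta(t)\ge P(|\zeta|<|x^Tv|)-2\varepsilon$, where $x\sim G$ is independent of $\zeta$. Therefore $P(|\zeta|<|x^Tv|)\le\varepsilon'$ at $v=\beta-\hat\beta$.

This probability is at least $\Phi(s(v))-1/2$ by the definition of $s$. By A1 it is also at least $1-2D/s(v)$. ∎

Thus the bias is $O(\varepsilon)$ and the breakdown point is at least $1/3$, with no moment condition.

We now give a converse to Theorem 4.1. The dependence of least absolute deviations on the leverage of the design is classical (He et al., 1990). We need a version that is uniform over our classes.

**Theorem 4.3.** *Assume* A1 *and* A2 *with $q>1$, in the response model. Put $\bar q=\min(q,2)$ and*
$$\rho=1600K\big(\varepsilon^{1-1/q}+p\,n^{1/\bar q-1}\big).$$
*If $\rho\le1$, then with probability at least $0.9$ every least absolute deviations estimate satisfies $s(\hat\beta-\beta)<\rho$.*

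**Proof.** Let $r_i=y_i-x_i^T\beta$ and
$$\mathcal L_n(v)=\frac1n\sum_{i=1}^n(|r_i-x_i^Tv|-|r_i|),\qquad \mathcal L(v)=E\mathcal L_n(v).$$
The function $u\mapsto E(|\zeta-u|-|\zeta|)$ is even and increases with $|u|$. It is at least $u^2/5$ for $|u|\le1$. Since A2 forces $K\ge1/2$, the assumption $\rho\le1$ implies $\varepsilon\le1/4$. So for $s(v)=\rho$, Hölder's inequality gives
$$\mathcal L(v)\ge(1/2-\varepsilon)\rho^2/5-E\{(1-a)|x^Tv|\}\ge\rho^2/20-K\rho\,\varepsilon^{1-1/q}.$$

Choose an Auerbach basis $v_1,\dots,v_p$ for the norm $v\mapsto\|x^Tv\|_q$. Its vectors have norm one, and the coordinates of any $v$ with $s(v)=\rho$ are at most $K\rho$ in absolute value. With independent random signs $\sigma_i$, symmetrization and contraction give
$$E\sup_{s(v)=\rho}|\mathcal L_n(v)-\mathcal L(v)|\le4K\rho\sum_{j=1}^pE\Big|\frac1n\sum_{i=1}^n\sigma_ix_i^Tv_j\Big|\le4K\rho\,p\,n^{1/\bar q-1}.$$
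The last step uses $E|\sum\sigma_i\xi_i|\le(\sum E|\xi_i|^{\bar q})^{1/\bar q}$.

By Markov's inequality, with probability at least $0.9$ we have $\mathcal L_n\ge\rho^2/40$ on $\{s(v)=\rho\}$. The function $\mathcal L_n$ is convex and vanishes at $0$, and $s$ is homogeneous. Hence $\mathcal L_n>0$ on $\{s(v)\ge\rho\}$. ∎

This estimate solves a linear program. Under A3, and for $s(\beta)\le2^p$, rounding the data to polynomially many places changes $\mathcal L_n$ on $\{s(v)=\rho\}$ by less than the margin $\rho^2/40$. It therefore yields a polynomial-time procedure in the sense of Section 2.

Define the *polynomial-time breakdown point* of a sequence of classes as the supremum of those $\varepsilon$ for which a polynomial-time $(2^p,B)$-procedure exists, for some constant $B$. It is zero if there is no such $\varepsilon>0$.

**Corollary 4.4.** *Consider the response model, with $D\ge D_*$ and $q>1$. Assume* H1 *if $q\le2$, and* H2 *if $q>2$.*

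(i) *For a nondecreasing sequence $K_p\ge1$, the polynomial-time breakdown point of $\mathcal G_p(D,q,K_p)$ is positive if and only if $\sup_pK_p<\infty$.*

(ii) *Let $\varepsilon_1(K)$ be the supremum of those $\varepsilon<1/2$ for which $\mathcal G_p(D,q,K)$ has a polynomial-time $(2^p,1)$-procedure. There is a $c_q>0$ such that, for all $K\ge1$,*
$$(3200K)^{-q/(q-1)}\le\varepsilon_1(K)\le4K^{-c_q}.$$

*Moreover, for $q<1$ and under* H1, *the polynomial-time breakdown point of $\mathcal G_p(D_q,q,K_q)$ is zero in both models.*

**Proof.** Theorem 4.3 with $n\ge(3200Kp)^{\bar q/(\bar q-1)}$ gives the lower bound in (ii) and the sufficiency in (i).

For large $p$, a $(2^p,B)$-procedure is also a $(2B,B)$-procedure. Furthermore $\mathcal G_p(D,2,K)\subseteq\mathcal G_p(D,q,K)$ for $q\le2$. If $K_p\to\infty$, the class therefore contains, for large $p$, the class of Theorem 4.1(a) or (b), whatever the values of $\varepsilon$ and $B$. This proves the necessity in (i).

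For $b=2$, the moment constant in Theorem 4.1 is a power of $4/\varepsilon$ whose exponent depends only on $q$. This gives the upper bound in (ii). The last assertion follows from Theorem 4.1(c). ∎

## 5. Examples

**Reweighting.** The one-step weighted likelihood estimator needs a univariate kernel density estimate and one weighted least squares fit, so it runs in polynomial time. The same is true of adaptive reweighted least squares, and of one-step GM estimators whose leverage weights are computed in polynomial time.

By Theorem 4.1, none of these can guarantee a smaller error bound than that of its initial value over the stated classes. Changing the kernel, the bandwidth or the residual adjustment function does not help, and neither do polynomially many iterations. This is consistent with their efficiency at the model, which concerns uncontaminated data.

**Approximate high breakdown estimators.** Consider least trimmed squares or an S-estimator, computed from polynomially many random starts with polynomially many improvement steps. Suppose that such an algorithm, or any other polynomial-time estimator, has error bound $B$ on $\mathcal G_p(D_*,2,K)$. Under H1, Theorem 4.1(a) with $b=2B$ gives
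$$B\ge\tfrac12\varepsilon K^{c}-1$$
for an absolute $c>0$. At $\varepsilon=0.01$ this lower bound tends to infinity with $K$. At the same contamination, the estimator of Theorem 4.2 has error below $0.1$ for every $K$, with $n$ a constant multiple of $p$.

**Good and bad leverage points.** In (4), the points that depart substantially from the model are those for which $|X^Tw^*|$ is large. They are easy to identify once $w^*$ is known. The reduction also knows how to sample the carriers. So in the response model, Theorem 4.1 remains true if the procedure is given a sampling algorithm for $G$.

## 6. Conclusions

We have shown that, under standard complexity hypotheses, leverage limits robust regression through computation. Over uniformly nondegenerate designs with normal errors, bias of order $\varepsilon$ is statistically attainable without moment conditions. In polynomial time, an initial error bound cannot be improved once the moment constant exceeds a power of $(2+b)/\varepsilon$. With contaminated responses and $q>1$, the dependence on that constant is determined up to its exponent.

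The results are worst-case statements over classes of designs, and do not concern any particular design such as the normal one. An initial value enters only through its error bound, so we do not cover a procedure that extracts further information from an exactly computed least trimmed squares fit.

The exponents in Corollary 4.4(ii) do not match, and the case $q=1$ with bounded $K$ is not settled. For fixed $K$ and $q>1$, we obtain a bias that is polynomially large in $K$, but not an infinite one.
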